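# SHARP PRIMAL RATES FOR SQP WITH NONUNIQUE MULTIPLIERS: SUPERLINEAR CONVERGENCE CAN BE ARBITRARILY SLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández, Izmailov, and Solodov proved, without any constraint qualification, that if sequential quadratic programming (SQP) converges to a stationary point and a noncritical multiplier, then the primal errors $e_k$ decrease Q-superlinearly. We determine how far this conclusion can be strengthened when the second derivatives are Lipschitz and the limit multiplier satisfies strict complementarity and second-order sufficiency. The answer depends on the dimension $d$ of the multiplier set. For $d=0$ the rate is known to be R-quadratic. For $d=1$ we prove that $e_k\le q^{k^2}$ for some $q<1$ and all large $k$, and that the exponent $k^2$ is optimal. For each $d\ge2$ there is no worst-case rate at all: on one fixed problem with quadratic data, suitable starting points make $e_{k+1}/e_k$ tend to zero more slowly than any prescribed sequence. The examples can be taken convex and strictly feasible, and each subproblem has a unique primal-dual solution. The same three rates occur for linearly constrained Lagrangian methods with a fixed penalty parameter. We also show that the bound for $d=1$ fails if second-order sufficiency is weakened to noncriticality.

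**Key words.** sequential quadratic programming, degenerate constraints, superlinear convergence, lower bounds, noncritical multipliers

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^l$, and $g:\mathbf R^n\to\mathbf R^m$ have locally Lipschitz second derivatives. Write $L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$. In the methods considered here, $(x^{k+1},\lambda^{k+1},\mu^{k+1})$ is a Karush–Kuhn–Tucker (KKT) triple of the subproblem

$$\begin{aligned}&\text{minimize}&&\langle f'(x^k)+\omega^k,x-x^k\rangle+\tfrac12\Big\langle\frac{\partial^2L}{\partial x^2}(x^k,\lambda^k,\mu^k)(x-x^k),x-x^k\Big\rangle\\&\text{subject to}&&h(x^k)+h'(x^k)(x-x^k)=0,\quad g(x^k)+g'(x^k)(x-x^k)\le0,\end{aligned}\tag{1.2}$$

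with

$$\omega^k=O(\|x^{k+1}-x^k\|^2).\tag{1.3}$$

Taking $\omega^k=0$ gives *sequential quadratic programming* (SQP). The perturbation is included to cover linearly constrained Lagrangian (LCL) methods.

Let $(\bar x,\bar\lambda,\bar\mu)$ be a KKT triple of (1.1), and put $e_k=\|x^k-\bar x\|$. Let $J$ be the Jacobian at $\bar x$ of the equality and active inequality constraints, and let $\bar H=\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda,\bar\mu)$. Suppose that *strict complementarity* holds, that is, $\bar\mu_i>0$ for all active $i$. The multiplier set then has dimension

$$d=\dim\ker J^{\mathrm T}.$$

In this setting the *second-order sufficient condition* (SOSC) says that the quadratic form $\bar H$ is positive definite on $\ker J$. The multiplier is *noncritical* if this form is merely nondegenerate on $\ker J$.

Our starting point is the following special case of [4, Theorem 3.3].

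**Theorem 1.1** (Fernández, Izmailov, and Solodov). *If a sequence satisfying* (1.2)–(1.3) *converges to $(\bar x,\bar\lambda,\bar\mu)$ and the limit multiplier is noncritical, then $e_{k+1}=o(e_k)$.*

When the multiplier is unique and SOSC holds, much more is true. The primal-dual SQP sequence then converges quadratically [3], so that $e_k=O(q^{2^k})$ for some $q<1$. The distinctive feature of Theorem 1.1 is that it also covers nonunique multipliers. We ask what speed its $o(\cdot)$ stands for in that case.

Earlier work on degenerate problems mainly concerns the loss of superlinear convergence and its remedies. Wright [10] observed that nonunique multipliers can slow SQP down, and introduced stabilized SQP. Izmailov and Solodov [6, 7] explained the linear rates seen in practice by attraction to critical multipliers, and Izmailov and Uskov [8] proved an a priori attraction result for problems with quadratic data. Such slow sequences violate the hypotheses of Theorem 1.1. Sarabi [9] extended the superlinear convergence results of [4] to composite problems. Wu, Wang, and Hu [11] answered a question from [4] by showing that stabilized SQP need not converge Q-superlinearly in the primal variables. We know of no earlier worst-case rate, upper or lower, that sharpens Theorem 1.1 for general problems with $d\ge1$.

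For sequences converging to a strictly complementary multiplier that satisfies SOSC, we obtain the following picture.

| Multiplier set | Guaranteed primal rate | Sharpness |
|---|---|---|
| $d=0$ | $e_k=O(q^{2^k})$ (classical) | Newton's method in one variable |
| $d=1$ | $e_k\le q^{k^2}$ for large $k$ (Theorem 2.1) | every $q\in(0,1)$ occurs, with $e_k=q^{k^2+O(k)}$ (Proposition 3.3) |
| $d\ge2$ | only $e_{k+1}=o(e_k)$ | $e_{k+1}/e_k\to0$ arbitrarily slowly (Theorems 3.4 and 4.1) |

Thus one dependency among the constraint gradients can reduce the R-order from two to one, and two dependencies remove every quantitative bound. The latter already happens for

$$\text{minimize }\tfrac12(y^2+z^2+u^2+v^2)\quad\text{subject to } uv=0,\quad yz+\tfrac14(u^2+v^2)=0.\tag{1.4}$$

For instance, (1.4) has a convergent SQP sequence with $e_{k+1}/e_k$ of exact order $1/\log\log k$. Its subproblems are strongly convex and have linearly independent constraints, so nothing is chosen except the starting point. These starting points are special, and we do not claim that they have positive measure.

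Section 2 proves the upper bound, section 3 constructs the slow sequences, and section 4 treats convex problems, other methods, and noncritical multipliers.

We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants. An *SQP trajectory* is an infinite SQP sequence along which every subproblem has exactly one KKT triple.

## 2. Upper bound for a one-dimensional multiplier set

**Theorem 2.1.** *Let $(\bar x,\bar\lambda,\bar\mu)$ be a KKT triple satisfying strict complementarity and SOSC, with $d=1$. There exists $q\in(0,1)$ such that every sequence satisfying* (1.2)–(1.3) *and converging to this triple obeys $e_k\le q^{k^2}$ for all large $k$.*

We begin with some reductions. For large $k$, the multipliers of inactive constraints vanish and those of active constraints are positive. We may therefore assume that there are only equality constraints. Take $\bar x=0$. By Theorem 1.1, we may also assume that $0<e_{k+1}<e_k<1$ for all $k$.

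Call an index $k$ *slow* if $e_{k+1}\ge e_k^{5/4}$. During a long run of slow indices, SQP follows a power iteration. The next lemma shows that this makes many of the ratios $e_{k+1}/e_k$ exponentially small.

**Lemma 2.2.** *There is $c>0$, depending only on the problem and the limit triple, such that the following holds for all large $N$. If $[N,2N)$ contains at least $N/8$ consecutive slow indices, then $e_{2N}\le\exp(-cN^2)$.*

*Proof. Step 1: reduction to $\ker J$.* Put $H_k=\frac{\partial^2L}{\partial x^2}(0,\lambda^k)$. Taylor expansion of the KKT system of (1.2) gives

$$J^{\mathrm T}(\lambda^{k+1}-\bar\lambda)+H_kx^{k+1}+(H_{k+1}-H_k)x^k=O(e_k^2),\tag{2.1}$$

$$Jx^{k+1}+h''(0)[x^k,x^{k+1}-\tfrac12x^k]=O(e_k^3).\tag{2.2}$$

Let the unit vector $\nu$ span $\ker J^{\mathrm T}$, and set

$$B=\sum_i\nu_ih_i''(0),\qquad b_k=\langle\nu,\lambda^k-\bar\lambda\rangle,\qquad\beta_k=b_{k+1}-b_k.$$

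Both $b_k$ and $\beta_k$ tend to zero. By (2.1), $\lambda^k=\bar\lambda+b_k\nu+O(e_{k-1})$, and hence $H_k=\bar H+b_kB+O(e_{k-1})$. By (2.2), $\operatorname{dist}(x^k,\ker J)=O(e_{k-1}^2)$. If $\ker J=\{0\}$, there are only finitely many slow indices, and there is nothing to prove.

Otherwise, SOSC provides a matrix $Z$ whose columns form a basis of $\ker J$, such that $Z^{\mathrm T}\bar HZ=I$ and $S=Z^{\mathrm T}BZ$ is diagonal. Let $Z\xi^k$ be the projection of $x^k$ onto $\ker J$.

Suppose that $k-1$ and $k$ are slow. Then $e_{k-1}\le e_k^{4/5}$, $\|\xi^k\|\asymp e_k$, and $\|\xi^{k+1}\|\asymp e_{k+1}$. Multiplying (2.1) by $Z^{\mathrm T}$ and (2.2) by $\nu^{\mathrm T}$, we get

$$(I+b_kS)\xi^{k+1}=-\beta_kS\xi^k+O(e_k^{8/5}),\qquad\langle S\xi^k,\xi^k-2\xi^{k+1}\rangle=O(e_k^{13/5}).$$

Put $T_k=(I+b_kS)^{-1}S$ and $u^k=\xi^k/\|\xi^k\|$. Since $8/5-5/4>1/3$,

$$u^{k+1}=-\beta_k\frac{\|\xi^k\|}{\|\xi^{k+1}\|}T_ku^k+O(e_k^{1/3}),\tag{2.3}$$

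$$\langle Su^k,u^k\rangle+2\beta_k\langle Su^k,T_ku^k\rangle=O(e_k^{1/3}).\tag{2.4}$$

*Step 2: comparison with a power iteration.* Call a quantity *negligible* if it is $O(\exp(-MN))$ for every $M$, uniformly along the run. By superlinear convergence, the remainders in (2.3) and (2.4) are negligible.

Discard the first two indices of the run. Relation (2.3) for $k-1$ shows that $u^k$ is at a negligible distance from $\operatorname{im}S$. Hence $\|T_ku^k\|$ is bounded away from zero, and (2.3) for $k$ yields

$$e_{k+1}/e_k\asymp|\beta_k|.\tag{2.5}$$

At the first remaining index, let $v^k$ be the normalized projection of $u^k$ onto $\operatorname{im}S$. Continue by

$$v^{k+1}=-\operatorname{sign}(\beta_k)\,T_kv^k/\|T_kv^k\|.$$

Then $\|u^{k+1}-v^{k+1}\|$ is at most $C\|u^k-v^k\|$ plus a negligible term, with a fixed $C$. The run has at most $N$ steps, so $u^k-v^k$ is negligible throughout. Thus (2.4) holds for $v^k$ with a negligible right-hand side.

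*Step 3: one eigenvalue modulus dominates.* Let $s_1<\dots<s_r$ be the distinct moduli of the nonzero eigenvalues of $S$. Let $m_j(k)$ be the norm of the component of $v^k$ belonging to the eigenvalues $\pm s_j$. Since $b_k\to0$, there is $\theta\in(0,1)$, depending only on $S$, such that for large $N$

$$m_i(k+1)m_j(k)\le\theta\,m_i(k)m_j(k+1)\qquad(i<j).\tag{2.6}$$

A nonzero component stays nonzero, so the largest $j$ maximizing $m_j(k)$ is nondecreasing in $k$. It is therefore constant on an interval $I_1$ of length at least $N/(9n)$. Denote the corresponding modulus by $s$.

Apply (2.6) forward from the left end of $I_1$ to the smaller moduli, and backward from its right end to the larger ones. On the middle third $I_2$ of $I_1$, all components not belonging to $\pm s$ are then $O(\varepsilon)$, where $\varepsilon=\exp(-c_1N)$. Here and below, $c_i>0$ depends only on $S$ and $n$.

*Step 4: a planar recursion.* For $k\in I_2$, let $p_k^\pm$ be the squared norms of the components of $v^k$ belonging to $\pm s$, and put

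$$W_k=\frac{p_k^+-p_k^-}{2s(p_k^++p_k^-)}.$$

Relation (2.4) becomes $W_k+\beta_k(1+O(|b_k|))=O(\varepsilon)$. In particular, $W_k$ is uniformly small for large $N$. The definition of $v^{k+1}$ gives

$$\operatorname{artanh}(2sW_{k+1})=\operatorname{artanh}(2sW_k)-2\operatorname{artanh}(sb_k).$$

Set $z_k=\max\{|W_k-b_k|,|W_k+b_k|\}$. Up to errors $o(z_k)+O(\varepsilon)$, we thus have $W_{k+1}=W_k-b_k$ and $b_{k+1}=b_k-W_k$. So, for large $N$, both

$$|W_{k+1}+b_{k+1}|\quad\text{and}\quad|(W_{k+1}-b_{k+1})-2(W_k-b_k)|$$

are at most $z_k/4+C\varepsilon$. At interior indices of $I_2$ this implies

$$z_k\le\tfrac58\max\{z_{k-1},z_k,z_{k+1}\}+C\varepsilon.$$

Iterating and using $z_k\le1$, we obtain $z_k\le(5/8)^j+3C\varepsilon$ at distance at least $j$ from the ends of $I_2$. Hence $\beta_k=O(\exp(-c_2N))$ on the middle third of $I_2$, which contains at least $c_3N$ indices. Multiplying (2.5) over these indices proves the lemma. □

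*Proof of Theorem 2.1.* Put $E_k=-\log e_k$. If at least seven indices in $[N,2N)$ are not slow, then $E_{2N}\ge(5/4)^7E_N\ge4.7E_N$. Otherwise Lemma 2.2 applies, provided $N$ is large. Taking $N=\lfloor k/2\rfloor$, we find that for all large $k$

$$\frac{E_k}{k^2}\ge\min\Big\{1.1\,\frac{E_N}{N^2},\ \frac c5\Big\}.$$

Iteration gives $E_k/k^2\ge c/5$ for all large $k$. □

## 3. Slowly convergent SQP trajectories

Fix $\kappa\in(0,1)$, write $x=(y,z,u,v)$, and consider

$$\text{minimize }\tfrac12\|x\|^2\quad\text{subject to } uv=0,\quad yz+\tfrac\kappa2(u^2+v^2)=0.\tag{3.1}$$

The solution is $\bar x=0$, and every $\lambda=(a,b)\in\mathbf R^2$ is a multiplier. We work near

$$\lambda^\circ=(\bar a,0),\qquad\bar a=\kappa\sqrt{2/3},$$

where the Hessian of the Lagrangian

$$H(\lambda)=\operatorname{diag}\left(\begin{pmatrix}1&b\\b&1\end{pmatrix},K\right),\qquad K=\begin{pmatrix}1+\kappa b&a\\a&1+\kappa b\end{pmatrix},$$

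is positive definite. The SQP step is determined by

$$H(\lambda)x_++h'(x)^{\mathrm T}(\lambda_+-\lambda)=0,\qquad h'(x)x_+=h(x).\tag{3.2}$$

This system has a unique solution if $(y,z)\ne0$ and $(u,v)\ne0$, since $h'(x)$ then has full rank.

In the trajectories we construct, the pair $(y,z)$ carries almost all of the error. The contraction ratio is comparable to the relative squared size $Q$ of the pair $(u,v)$, which stays near a coordinate axis. A step that keeps $(u,v)$ near the same axis (*type* 0) multiplies $Q$ by about $\tau_0=\kappa^2$. A step that moves it to the other axis (*type* 1) multiplies $Q$ by about $\tau_1=3/2$.

Prescribing the types thus controls the rate. However, steps of type 1 also make $a$ drift by amounts of order $Q$, and these need not be summable. We must control the drift as well, so that the multipliers converge.

The orbits are obtained by the classical graph transform (see [5]). The idea of steering weakly contracted or neutral coordinates by choosing between branches comes from the blenders of Bonatti and Díaz [2] and the flip-flop construction of [1]. We prove everything that we use.

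Let $\eta>0$ be small, and set

$$P=[-1,1]\times[1,5],\qquad\Omega=(-\infty,2\log\eta]\times[-1,1]\times[0,1+\kappa^{-2}].$$

To $p=(D,R)\in P$ and $s=(\ell,A,V)\in\mathbf R^3$ associate

$$Q=\exp\ell,\quad\delta=\eta D,\quad b=Q\Big(\frac R4-\frac V2\Big),\quad w=-Q\Big(\frac R4+\frac V2\Big),\quad a=\bar a+\kappa\bar ab+\eta A.\tag{3.3}$$

We say that $(x,\lambda)$ *has coordinates* $(p,s)$ if $\lambda=(a,b)$ and

$$y\ne0,\qquad z=wy,\qquad v=\delta u,\qquad Q=\frac{\kappa(u^2+v^2)}{2y^2},$$

possibly after interchanging $y$ with $z$, or $u$ with $v$, or both. These interchanges are symmetries of (3.1).

The symbol $O_1(r)$ denotes a function which, together with its first derivatives, is $O(r)$. Constants in $O$ and $O_1$ depend only on $\kappa$.

**Lemma 3.1.** *For small $\eta$ and each $\sigma\in\{0,1\}$, there are smooth functions $F_\sigma$, $G_\sigma$, and $\beta$ of $(p,p_+,s)\in P\times P\times\Omega$ with*

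$$F_\sigma=(0,\,1+\tau_\sigma R_+/2)+O_1(\eta),\qquad G_\sigma=(\ell+\log\tau_\sigma,\,A,\,1/\tau_\sigma)+O_1(\eta),\tag{3.4}$$

*where the remainder in the $A$-component is $O_1(Q/\eta)$, and with the following properties. If*

$$p=F_\sigma(p,p_+,s),\qquad s_+=G_\sigma(p,p_+,s),\tag{3.5}$$

*then*

$$b_+-b=\beta=Q\big(R/4+V/2-1+O(Q)\big),\tag{3.6}$$

$$\eta(A_+-A)=\big(\sigma\kappa(1/\bar a-\bar a)+O(\eta)\big)\beta.\tag{3.7}$$

*If also $\beta\ne0$, then SQP maps any point with coordinates $(p,s)$ to a point with coordinates $(p_+,s_+)$, and $\|x_+\|/\|x\|=|\beta|(1+O(Q))$.*

*Proof.* We seek a solution of (3.2) in the form

$$\lambda_+-\lambda=(t\beta,\beta),\qquad(u_+,v_+)=-\beta\gamma u\,\chi,$$

where $\chi=(1,\delta_+)$ if $\sigma=0$, and $\chi=(\delta_+,1)$ if $\sigma=1$. The stationarity equations in $y,z$ give

$$(y_+,z_+)=-\frac{\beta y}{1-b^2}(w-b,\ 1-bw).\tag{3.8}$$

Those in $u,v$ hold if

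$$\gamma K\chi=t(\delta,1)+\kappa(1,\delta).$$

At $b=\delta=\delta_+=0$ and $a=\bar a$, this is a nonsingular linear system for $(\gamma,t)$. Its solution is $(\kappa,\kappa\bar a)$ for $\sigma=0$ and $(\kappa/\bar a,\kappa/\bar a)$ for $\sigma=1$, so $\gamma^2=\tau_\sigma$ in both cases. Nearby, the system defines $\gamma$ and $t$ as smooth functions.

The two linearized constraints read

$$\delta=-\beta\gamma\langle(\delta,1),\chi\rangle,\tag{3.9}$$

$$-\beta\left(\frac{1-2bw+w^2}{1-b^2}+\frac{2Q\gamma\langle(1,\delta),\chi\rangle}{1+\delta^2}\right)=w+Q.\tag{3.10}$$

We take (3.10) as the definition of $\beta$. Interchange $y_+$ with $z_+$, and also $u_+$ with $v_+$ if $\sigma=1$. The new values are then

$$b_+=b+\beta,\quad a_+=a+t\beta,\quad w_+=\frac{w-b}{1-bw},\quad\frac{Q_+}Q=\gamma^2\,\frac{1+\delta_+^2}{1+\delta^2}\Big(\frac{1-b^2}{1-bw}\Big)^2.\tag{3.11}$$

The quotients $\beta/Q$, $b_+/Q$, $w_+/Q$, and $Q_+/Q$ are smooth functions of $(Q,a,\delta,\delta_+,R,V)$ near the set where $Q=\delta=\delta_+=0$ and $a=\bar a$. Equation (3.10) gives the expansion in (3.6). Consequently,

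$$b_+-w_+=Q(R-1+O(Q)),\qquad-(b_++w_+)=Q(1+O(Q)).\tag{3.12}$$

By (3.3), the left-hand sides must equal $Q_+R_+/2$ and $Q_+V_+$, respectively. That is,

$$R=1+\frac{Q_+}{Q}\frac{R_+}2+O(Q),\qquad V_+=\frac Q{Q_+}(1+O(Q)).$$

Let the components of $F_\sigma$ be the right-hand side of (3.9) divided by $\eta$, and the right-hand side of this equation for $R$. Let

$$G_\sigma=\big(\log Q_+,\ A+(t-\kappa\bar a)\beta/\eta,\ V_+\big).$$

Under the substitution (3.3), with $Q\le\eta^2$, the functions $Q$, $a-\bar a$, $\delta$, and $\delta_+$ are $O_1(\eta)$, while $\beta=O_1(Q)$. This proves (3.4), the estimate for the $A$-component, and (3.7).

When (3.5) holds, we have exhibited a solution of (3.2), which is the only one. The last assertion follows from (3.8) and $\|x\|^2=y^2(1+w^2+2Q/\kappa)$. □

In the next lemma, Lipschitz constants refer to maximum norms.

**Lemma 3.2.** *There is $C_1$ such that the following holds for small $\eta$. Let $\sigma\in\{0,1\}$, and let $\psi:P\to\Omega$ be $C_1\eta$-Lipschitz. For each $p_+\in P$, the equation $p=F_\sigma(p,p_+,\psi(p))$ has a unique solution $p=\varphi(p_+)$ in $P$. The map $\varphi$ is $4/5$-Lipschitz, and*

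$$\psi_+(p_+)=G_\sigma\big(\varphi(p_+),p_+,\psi(\varphi(p_+))\big)$$

*is $C_1\eta$-Lipschitz. The Lipschitz constants $\Lambda$, $\Lambda_+$ of the $A$-components of $\psi$, $\psi_+$ satisfy*

$$\Lambda_+\le\tfrac45\Lambda+O\big(\eta^{-1}\max\nolimits_{\psi(P)}Q\big).\tag{3.13}$$

*Proof.* Let $C_0\eta$ bound the remainders in (3.4) and their Lipschitz constants. Put $C_1=5C_0$, and assume that $C_1\eta\le1$.

Since $0<\tau_\sigma\le3/2$, the map $F_\sigma$ takes values in $P$ for small $\eta$. The map $p\mapsto F_\sigma(p,p_+,\psi(p))$ is a contraction with constant $C_0\eta$. Its fixed point is Lipschitz in $p_+$ with constant at most $(3/4+C_0\eta)/(1-C_0\eta)\le4/5$.

Hence $\psi_+$ has Lipschitz constant at most $\frac45C_1\eta+C_0\eta=C_1\eta$. The same computation for the $A$-component gives (3.13). □

Start with the constant map $\psi_0=(\log Q_0,0,\kappa^{-2})$. Given types $\sigma_0,\sigma_1,\dots$, Lemma 3.2 produces maps $\varphi_k$ and $\psi_{k+1}$ as long as $\psi_k(P)\subset\Omega$. The $V$-component always stays in the required range, by (3.4). A *chain* is a finite or infinite sequence $(p_k,s_k)$ with

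$$p_k=\varphi_k(p_{k+1}),\qquad s_k=\psi_k(p_k).$$

Suppose that $\psi_k(P)\subset\Omega$ for all $k$. The nested compact sets $\varphi_k\circ\dots\circ\varphi_j(P)$ then shrink to a point $p_k$ as $j\to\infty$, and these points define an infinite chain. If all its $\beta_k$ are nonzero, Lemma 3.1 turns this chain into an SQP trajectory. By homogeneity, $x^0$ can be taken arbitrarily small.

Using only type 0 shows that Theorem 2.1 is sharp.

**Proposition 3.3.** *For every $\kappa\in(0,1)$, the problem*

$$\text{minimize }\tfrac12(y^2+z^2+u^2)\quad\text{subject to } yz+\tfrac\kappa2u^2=0,\tag{3.14}$$

*for which $d=1$, has an SQP trajectory converging to the solution $0$ and the multiplier $0$, with $e_{k+1}/e_k\asymp\kappa^{2k}$. This multiplier satisfies SOSC, and $e_k=\kappa^{k^2+O(k)}$.*

*Proof.* Take $Q_0=\eta^3$ and $\sigma_k=0$ for all $k$. Along any chain, $Q_k$ decreases geometrically and the total variation of $A_k$ is $O(\eta^2)$. So an infinite chain exists.

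By (3.9), $\delta_k=-\beta_k\gamma_k(\delta_k+\delta_{k+1})$. Taking suprema shows that $\delta_k=0$ for all $k$. Then $\gamma_k=\kappa/(1+\kappa b_k)$, and (3.11) gives $Q_{k+1}=\kappa^2Q_k(1+O(Q_k))$. Hence $Q_k\asymp\kappa^{2k}$ and $b_k\to0$.

From (3.4), $R_k=2/(2-\kappa^2)+O(\eta)$ and $V_k=\kappa^{-2}+O(\eta)$. Therefore

$$\frac{\beta_k}{Q_k}=\frac{(1-\kappa^2)^2}{\kappa^2(2-\kappa^2)}+O(\eta),$$

and $\beta_k\asymp Q_k$ for small $\eta$. Since $v^k=0$ for all $k$, system (3.2) contains the SQP system of (3.14), which is also uniquely solvable. □

Using both types gives our main result.

**Theorem 3.4.** *Let $\rho_k>0$, $\rho_k\to0$, and $\rho_{k+1}/\rho_k\to1$. Every neighborhood of the point $x=0$, $\lambda=(1/\sqrt6,0)$ contains an SQP trajectory of* (1.4) *which converges to the solution $0$ and a multiplier satisfying SOSC, and for which*

$$e_{k+1}/e_k\asymp\rho_k.$$

*Proof.* Here $\kappa=1/2$, so $\tau_0=1/4$ and $\tau_1=3/2$. Changing finitely many $\rho_k$, we may assume that $\rho_k\le\eta^3$ and $|\log(\rho_{k+1}/\rho_k)|\le1/100$ for all $k$. Take $Q_0=\rho_0$.

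We choose the types in blocks. Suppose that a block starts at time $k$. Let $\ell^*$ and $A^*$ be the first two components of $\psi_k(0,1)$. The block is the word

$$\underbrace{1\cdots1}_{12}\ 0\ \sigma\ \underbrace{0\cdots0}_{M},\qquad\sigma=\begin{cases}0,&A^*\ge0,\\1,&A^*<0,\end{cases}\qquad M=\begin{cases}0,&\ell^*\le\log\rho_k,\\4,&\ell^*>\log\rho_k.\end{cases}$$

We show by induction that at the start of every block

$$|\ell^*-\log\rho_k|\le5,\qquad\max\nolimits_{\psi_k(P)}|A|\le1/2.\tag{3.15}$$

Assume (3.15) for one block. By (3.4) and Lemma 3.2, throughout that block $Q\asymp\rho_k$ with absolute constants, and $|A|\le1/2+O(\eta^2)$. So the construction stays in $\Omega$ during the block.

*Step 1: control of $Q$.* For $\sigma=0$ and $\sigma=1$, respectively, the sum of the numbers $\log\tau$ over the block is approximately $2.09$ and $3.88$ if $M=0$. It is approximately $-3.45$ and $-1.66$ if $M=4$. The value $\ell^*$ changes by this sum plus $O(\eta)$, and $\log\rho_k$ changes by at most $0.18$.

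Thus $\ell^*-\log\rho_k$ increases if it was nonpositive and decreases otherwise, in both cases by an amount between 1 and 5. The first inequality in (3.15) is preserved.

*Step 2: the sign of the drift.* Consider any chain through the block. Mark with a hat the values after the first twelve steps. By (3.7),

$$\eta(A_{\rm end}-A_{\rm start})=\kappa(1/\bar a-\bar a)\,\Sigma+O(\eta\hat Q),$$

where $\Sigma$ is the sum of the $\beta$'s over the steps of type 1. The first twelve terms telescope, so

$$\Sigma=\hat b-b_{\rm start}+\sigma\beta_{k+13}.$$

In the following estimates we suppress errors $O(\eta\hat Q)$. From (3.3) and (3.4),

$$|b_{\rm start}|\le\tfrac94(\tfrac23)^{12}\hat Q<\tfrac1{50}\hat Q,\qquad\hat b=(\hat R/4-1/3)\hat Q.$$

If $\sigma=0$, the next two types are $0,0$. Hence $\hat R\le1+\frac18(1+\frac58)+O(\eta)=\frac{77}{64}+O(\eta)$, and

$$\Sigma\le\big(-\tfrac{25}{768}+\tfrac1{50}\big)\hat Q<-\tfrac1{100}\hat Q.$$

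If $\sigma=1$, we use $\hat R\ge1$ to get $\hat b\ge-\hat Q/12$. At time $k+13$ we have $Q=\hat Q/4$, $V=4+O(\eta)$, and $R\ge1$. So $\beta_{k+13}\ge5\hat Q/16$ by (3.6), and

$$\Sigma\ge\big(\tfrac5{16}-\tfrac1{12}-\tfrac1{50}\big)\hat Q>\tfrac15\hat Q.$$

Consequently, along every chain, $A$ decreases over the block if $A^*\ge0$ and increases otherwise. The size of the change lies between $c\rho_k/\eta$ and $C\rho_k/\eta$, with absolute constants $c,C>0$.

*Step 3: convergence of the multipliers.* Let $k_j$ be the starting time of block $j$, and let $m_j$ be the maximum of $|A|$ on $\psi_{k_j}(P)$. If $A_{\rm start}$ has the same sign as the drift, then

$$|A_{\rm start}|\le|A_{\rm start}-A^*|\le4\Lambda_{k_j},$$

because $P$ has diameter 4. Otherwise the drift moves $A$ toward zero, possibly overshooting it. Hence

$$m_{j+1}\le\max\{m_j-c\rho_{k_j}/\eta,\ \zeta_j\},\qquad\zeta_j=4\Lambda_{k_j}+C\rho_{k_j}/\eta.\tag{3.16}$$

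By (3.13) and $\Lambda_0=0$, we have $\zeta_j=O(\eta^2)$. So (3.16) preserves the second inequality in (3.15). The induction is complete, and an infinite chain exists.

Along this chain $Q_k\asymp\rho_k$, and so $b_k\to0$. If $\sum\rho_k<\infty$, then $A_k$ converges by (3.7). Suppose that $\sum\rho_k=\infty$. Then $\sum_j\rho_{k_j}=\infty$, while $\zeta_j\to0$ by (3.13). For each $\varepsilon>0$, (3.16) therefore forces $m_j$ to fall below $\varepsilon$ and eventually to stay there. Thus $A_k\to0$.

In both cases $\lambda^k$ converges and stays within $O(\eta)$ of $\lambda^\circ$. Its limit therefore satisfies SOSC.

*Step 4: the rate.* It remains to prove that $|\beta_k|\asymp Q_k$. The upper bound is clear from (3.6).

If $k=0$ or $\sigma_{k-1}=0$, then $V_k=4+O(\eta)$, and $\beta_k/Q_k\ge5/4-O(\eta)$. If $\sigma_{k-1}=1$, then

$$\beta_k/Q_k=(R_k-8/3)/4+O(\eta).$$

Apply (3.4) three times, using $1\le R_{k+3}\le5$. If $\sigma_k=\sigma_{k+1}=\sigma_{k+2}=1$, we get $R_k\ge175/64-O(\eta)$. In all other cases we get $R_k\le341/128+O(\eta)$, the extreme case being the types $1,1,0$. Since

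$$341/128<8/3<175/64,$$

the ratio $|\beta_k|/Q_k$ is bounded away from zero for small $\eta$. Lemma 3.1 now gives an SQP trajectory with $e_{k+1}/e_k\asymp|\beta_k|\asymp\rho_k$. □

**Corollary 3.5.** *For every positive sequence $\varepsilon_k\to0$, problem* (1.4) *has an SQP trajectory converging to the solution and a multiplier satisfying SOSC, such that $e_{k+1}\ge\varepsilon_ke_k>0$ for all large $k$.*

*Proof.* Put $r_k=\sup_{j\ge k}\sqrt{\varepsilon_j}$ and $\rho_k=(r_0+\dots+r_k)/(k+1)$. Then $\rho_k\to0$, $\rho_k\ge\sqrt{\varepsilon_k}$, and $(k+1)/(k+2)\le\rho_{k+1}/\rho_k\le1$. Apply Theorem 3.4. □

## 4. Applications to specific methods

### 4.1. SQP for convex problems

The constraint gradients in (1.4) and (3.14) vanish at the solution. The slow rates do not depend on this feature, nor on nonconvexity or the presence of critical multipliers. Consider

$$\text{minimize } t\quad\text{subject to } q_i(x)\le t,\quad i=0,\dots,d,\tag{4.1}$$

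where the $q_i$ are positive definite quadratic forms. This problem is convex and satisfies Slater's condition. Its solution is $(0,0)$, its multiplier set is the $d$-dimensional unit simplex, and every multiplier satisfies SOSC.

**Theorem 4.1.** *For every $d\ge2$ there is a problem* (4.1) *with the following property. For each $\{\rho_k\}$ as in Theorem 3.4, some SQP trajectory converges to the solution and a strictly complementary multiplier, with $e_{k+1}/e_k\asymp\rho_k$.*

*For $d=1$ and each $\kappa\in(0,1)$, there is a problem* (4.1) *having such a trajectory with $e_{k+1}/e_k\asymp\kappa^{2k}$.*

*Proof.* We first select a problem with $d$ equality constraints. For $d=1$, take (3.14). For $d\ge2$, take the direct sum of (1.4) and $d-2$ copies of (3.14) with $\kappa=1/2$. SQP acts separately on the summands. The added copies have errors $2^{-k^2+O(k)}$, whereas the error in (1.4) is $\exp(-o(k^2))$, because $\log\rho_k=o(k)$. Hence the copies do not affect the rate.

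The multipliers $\lambda^k$ of these trajectories can be kept arbitrarily close to a fixed point at which $H(\cdot)$ is positive definite. Choose a simplex containing that point in its interior, with vertices $\lambda^{(0)},\dots,\lambda^{(d)}$ at which $H(\cdot)$ is positive definite. Define

$$q_i(x)=L(x,\lambda^{(i)})=\tfrac12\langle H(\lambda^{(i)})x,x\rangle.$$

Let $\mu^k$ be the barycentric coordinates of $\lambda^k$. They are positive and have a positive limit. Put $t^0=0$ and $t^{k+1}=f(x^k)+\langle f'(x^k),x^{k+1}-x^k\rangle$.

The linearization of $h$ vanishes at $x^{k+1}$, so all linearized constraints of (4.1) hold with equality at $(x^{k+1},t^{k+1})$. The stationarity conditions of the subproblem are $\sum_i\mu_i^{k+1}=1$ and

$$H(\lambda^k)(x^{k+1}-x^k)+H(\lambda^{k+1})x^k=0,$$

and the latter is the first equation in (3.2). Thus we have an SQP sequence for (4.1).

The subproblem solution is unique because $H(\lambda^k)$ is positive definite. Its multiplier is unique because the full rank of $h'(x^k)$ and the affine independence of the $\lambda^{(i)}$ make the vectors $(q_i'(x^k),-1)$ linearly independent.

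Finally, $t^{k+1}=O(\|x^k\|^2)=o(\|x^{k+1}\|)$. Indeed, $\|x^k\|$ decays faster than every geometric sequence, while $\|x^{k+1}\|/\|x^k\|$ is bounded below by one. So the additional variable does not change the rate. □

### 4.2. LCL methods

For constraints $h(x)=0$, $x\ge0$, and a fixed $c\ge0$, the LCL method computes a stationary point of

$$\text{minimize } f(x)+\langle\lambda^k,h(x)\rangle+\tfrac c2\|h(x)\|^2\quad\text{subject to } h(x^k)+h'(x^k)(x-x^k)=0,\ x\ge0.$$

It then adds the multiplier of the linearized equalities to $\lambda^k$. Primal superlinear convergence was established in [4, Theorem 4.2].

**Theorem 4.2.** *Fix $c\ge0$. The bound of Theorem 2.1 holds, under the assumptions of that theorem, for convergent LCL sequences. For $d=1$ and for each $d\ge2$, the respective rates in Theorem 4.1 are attained by convergent LCL sequences on problems with polynomial data, with strict complementarity and SOSC at the limit.*

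*Proof.* As observed in [4], an LCL step has the form (1.2). The perturbation $\omega^k$ is the sum of a first-order Taylor remainder of $\partial L/\partial x$ and the term $c\,h'(x^{k+1})^{\mathrm T}h(x^{k+1})$. The linearized constraint gives $h(x^{k+1})=O(\|x^{k+1}-x^k\|^2)$, so (1.3) holds.

For the lower bounds, take the equality-constrained problems from the preceding proof and replace $f$ by $f-\frac c2\|h\|^2$. This leaves the first and second derivatives at the solution unchanged. Translate the solution into the interior of the nonnegative orthant. The LCL objective is now the original, strongly convex, quadratic Lagrangian, and the LCL step coincides with (3.2). □

### 4.3. Sequential quadratically constrained quadratic programming

This method replaces $f$, $h$, and $g$ by their second-order Taylor polynomials at $x^k$. In [4, Theorem 4.3] it receives the same superlinear conclusion as SQP and LCL. With Lipschitz second derivatives, that conclusion is easily improved for every $d$.

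Indeed, along a convergent primal-dual sequence, the KKT residual of (1.1) at the new iterate is $O(\|x^{k+1}-x^k\|^2)$. Near a noncritical multiplier, the primal error is bounded by a constant times this residual [4, Theorem 2.2]. Hence $e_{k+1}=O((e_k+e_{k+1})^2)$, and so $e_{k+1}=O(e_k^2)$.

Theorems 4.1 and 4.2 therefore separate this method from the other two. Their subproblems depend on the previous multiplier estimate, and its subproblem does not.

### 4.4. Noncriticality does not suffice for the upper bound

SOSC and noncriticality lead to the same conclusion in Theorem 1.1. They do not give the same quantitative rate.

**Proposition 4.3.** *The problem*

$$\text{minimize }\tfrac12(y^2+z^2+u^2-v^2)\quad\text{subject to } yz+uv=0$$

*has $d=1$ at the stationary point $0$, and the multiplier $0$ is noncritical. Some SQP trajectory converges to this pair with $e_{k+1}/e_k\asymp(k+1)^{-1/2}$.*

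*Proof.* The multiplier is noncritical because $h'(0)=0$ and $f''(0)$ is nonsingular.

Denote the multiplier estimate by $b$ and its increment by $\beta$. Formula (3.8) still holds, and we again interchange $y$ and $z$ after each step. For $\zeta=u+iv$, stationarity gives $\zeta_+=i\beta\zeta/(1-ib)$. Put

$$w=\frac zy,\qquad\Pi=\frac{|\zeta|^2}{2(y^2-z^2)},\qquad\vartheta=2\arg\zeta,\qquad Q=\frac{uv}{y^2}=\Pi(1-w^2)\sin\vartheta.$$

If $\beta\ne0$, we have the exact relations

$$\Pi_+=\Pi\frac{1-b^2}{1+b^2},\qquad\vartheta_+=\vartheta+\pi+2\arctan b,\qquad\operatorname{artanh}w_+=\operatorname{artanh}w-\operatorname{artanh}b.\tag{4.2}$$

Define $R$ and $V$ by the formulas for $b$ and $w$ in (3.3), where $Q$ may now have either sign. Start with $y=1$, small $u=v>0$, $V_0=-1$, and $R_0\in[1/3,1]$. Then $\vartheta_0=\pi/2$.

Suppose that for all $j\le k$

$$R_j\in[1/3,1],\qquad|V_j+1|\le1/2,\qquad|\sin\vartheta_j|\ge1/2.\tag{4.3}$$

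The linearized constraint reads $-\beta_j(1+O(\Pi_j))=w_j+Q_j$. Thus each step is unique, and $|b_j|\asymp|\beta_j|\asymp\Pi_j$.

By (4.2), $\Pi_j-\Pi_{j+1}\asymp\Pi_j^3$, and therefore $\sum_{j\le k}|b_j|^3=O(\Pi_0)$. Also by (4.2), the quantity $\vartheta_j-j\pi+2\operatorname{artanh}w_j$ changes by only $O(|b_j|^3)$ at step $j$. Consequently,

$$\vartheta_{k+1}=\pi/2+(k+1)\pi+O(\Pi_0),$$

uniformly in $k$. Moreover, $Q_{k+1}=-Q_k(1+O(\Pi_k))$, and (3.12) remains valid. Hence

$$R_{k+1}=2-2R_k+O(\Pi_k),\qquad V_{k+1}=-1+O(\Pi_k).$$

So the last two conditions in (4.3) persist at time $k+1$.

The map $R\mapsto2-2R$ sends the endpoints of $[1/3,1]$ to $4/3$ and $0$, which lie strictly outside that interval and on opposite sides of it. By the intermediate value theorem, there are nested closed intervals of values of $R_0$ such that, on the $k$th interval, (4.3) holds up to time $k$ and $R_k$ takes every value in $[1/3,1]$.

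A point in their intersection satisfies (4.3) forever. For it, $\Pi_{k+1}^{-2}-\Pi_k^{-2}\asymp1$. Hence $b_k\to0$ and $e_{k+1}/e_k\asymp|\beta_k|\asymp\Pi_k\asymp(k+1)^{-1/2}$. □

## 5. Concluding remarks

The superlinear conclusions of [4] for SQP and LCL methods cannot be replaced by any quantitative rate, even for a single problem with polynomial data. Under strict complementarity and SOSC at the limit, and with Lipschitz second derivatives, the dimension of the multiplier set decides what can be guaranteed. The number of correct digits grows at least like $2^k$ for $d=0$ and like $k^2$ for $d=1$. For $d\ge2$ it grows faster than $k$, but possibly by an arbitrarily slowly increasing factor.

Two questions remain open for $d=1$. One is the exact worst-case rate under noncriticality alone, which Proposition 4.3 shows to be slower than under SOSC. The other is whether Theorem 2.1 holds without strict complementarity when the active gradients have corank one.
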